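# The Dimension-Free Regret of Online Learning for Cointegrated ARIMA Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Autoregressive integrated moving average (ARIMA) models can be learned online, without tuning, with a regret of order $\sqrt T$ in any dimension. We show that this guarantee cannot be extended to cointegrated models, and we determine what replaces it. For the squared error and arbitrary sequences in $\mathbb R^n$, $n\ge3$, with bounded $d$-th differences, the minimax regret against error-correction models of unit Frobenius norm is $\Theta(\min\{n,T^{2d/(2d+1)}\}\log T)$. For every other profile of singular values, we find the dimension-free minimax regret up to one logarithm. It is sublinear exactly when the singular values tend to zero. A single polynomial-time algorithm without hyperparameters attains all of these rates.

**Keywords:** cointegration; ARIMA model; parameter-free online learning; minimax regret

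## 1. Introduction

An ARIMA model removes the trend of a time series by differencing it $d$ times. For a vector series, this can discard useful information. Prices or interest rates may wander while certain linear combinations of them remain stable, and deviations from these relations predict future changes. Such series are called cointegrated. They are described by error-correction models, which regress the differences on the past levels [1,2].

Shao, Radke, Sivrikaya and Albayrak [3] developed parameter-free online algorithms for vector ARIMA models. If the $d$-th differences are bounded, their regret after $T$ rounds is $O(\sqrt T)$. It depends on the Frobenius norm of the coefficients and not on the dimension $n$. They asked for a parameter-free algorithm for cointegrated models, and for a weaker condition on the moving average (MA) coefficients. The difficulty with cointegration is that the regressors can grow like $T^d$. Bounds for gradient methods then become vacuous, while the usual bounds for least squares are linear in $n$.

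This paper determines the price of cointegration and gives an algorithm that pays no more. The algorithm does not know the order of differencing, the lag, the rank, the size of the coefficients, the scale of the data or the horizon. The dimension-free rate is governed by

$$\tau=T^{2d/(2d+1)}.$$

For $d=1$, a regret of order $T^{2/3}$ is unavoidable even for a correctly specified model with one cointegrating relation and bounded martingale-difference noise. Table 1 summarizes the results.

**Table 1.** Regret for bounded $d$-th differences and fixed lag. Except in the last row, the coefficients have Frobenius norm at most one. The quantity $k_T$ is defined in (2).

| Model | Reference | Tuning-Free | Regret |
|---|---|---|---|
| No cointegration | [3] | ✔ | $O(\sqrt T)$ |
| Cointegrated, gradient descent | [4] | ✗ | $\sqrt T$ times the largest gradient norm |
| Least squares on the levels | [5] | needs a hint | $O(n\log T)$ |
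| Cointegrated, $n\ge3$ | This paper | ✔ | $\Theta(\min\{n,\tau\}\log T)$ |
| Rank $r$, large $n$ | This paper | ✔ | $\Theta(\tau+\min\{r,\tau\}\log T)$ |
| Any singular values, large $n$ | This paper | ✔ | $k_T$, up to a factor $\log(eT/k_T)$ |

The rate $\tau$ cannot be obtained by treating the levels as external regressors. That problem has regret $\Omega(T^{(2d+1)/(2d+2)})$, by Remark A1. We use the fact that the regressors are sums of earlier targets. The levels can be large in many directions only if the series drifts. A given model can explain the drift in a limited number of directions, and the remaining drift appears as low-frequency energy in its errors. A scalar high-pass filter turns this energy into a gain over the model, and the gain pays for the large regressors.

Section 2 discusses earlier work. Section 3 introduces the model and two structural lemmas. The algorithm and its guarantees follow in Section 4, and the lower bounds in Section 5. Section 6 concludes. The longer proofs are in the appendices.

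## 2. Related Work

Regret minimization for ARMA and ARIMA models was developed in [6,7]. Online gradient descent was applied to error-correction models in [4], but the gradients there grow with the levels. For marginally stable linear systems with Jordan blocks of size at most $d$, Ghai et al. [8] bound the regret of ridge regression by $T^{(2d+1)/(2d+2)}$ times factors depending on the dimension and on $\log T$. Pai and Zheng [5] add a hint to the Vovk–Azoury–Warmuth forecaster [9,10]. They obtain logarithmic regret for unbounded series, with a bound proportional to the number of regressors. Dimension-free regret against Schatten classes of operators was studied in [11] for bounded external inputs. In econometrics, cointegration has been studied in growing dimension [12] and in Hilbert spaces [13], with a focus on testing and representation.

Several of our tools are known. The high-pass filter is the one that builds IVX instruments [14]. Its use for forecasting is close to intercept correction [15] and to sequence preconditioning [16]. The two-level design and the use of differencing as a hint come from [3]. The analysis of ridge regression follows [17], and aggregation with an adaptive clipping radius follows [18,19]. The new ingredient is Lemma 2, which charges the complexity of the regressors to the low-frequency errors of the comparator.

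## 3. Preliminary and Learning Model

In round $t$, the player predicts $\tilde X_t\in\mathbb R^n$, observes an arbitrary $X_t\in\mathbb R^n$ and loses $\|X_t-\tilde X_t\|^2$. We set $X_t=0$ for $t\le0$ and write

$$\nabla X_t=X_t-X_{t-1},\qquad W_d(t)=\max_{s\le t}\|\nabla^dX_s\|.$$

For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros.

A comparator consists of integers $d,m\ge1$ and a matrix $\Gamma=[\Gamma_1,\dots,\Gamma_m]\in\mathbb R^{n\times mn}$. It predicts

$$\tilde X_t(\Gamma)=\sum_{i=0}^{d-1}\nabla^iX_{t-1}+\sum_{j=1}^m\Gamma_jX_{t-j}.\tag{1}$$

With $m=p+d$, the second sum can represent any error-correction term $\sum_{i<d}\Pi_i\nabla^iX_{t-1}+\sum_{i=1}^p\alpha_i\nabla^dX_{t-i}$. For $d=m=1$, the rank of $\Gamma$ is the cointegration rank. We impose no stability condition on $\Gamma$. The regret is

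$$\mathrm{Reg}_T(\Gamma)=\sum_{t=1}^T\|X_t-\tilde X_t\|^2-\sum_{t=1}^T\|X_t-\tilde X_t(\Gamma)\|^2 .$$

For a nonincreasing nonnegative sequence $\sigma$, the *critical dimension* $k_T(\sigma)$ is the least $k\in\{1,\dots,T\}$ with

$$\frac1k\sum_{j=1}^k\sigma_j^2\le\Big(\frac kT\Big)^{2d},\tag{2}$$

or $T$ if there is none. We write $k_T(\Gamma)$ when $\sigma$ lists the singular values of $\Gamma$. If $\|\Gamma\|_F\le1$, then $k_T(\Gamma)\le\lceil\tau\rceil$, with equality for $\sigma=(1,0,\dots)$.

The letters $C$ and $c$ denote positive constants that depend only on $d$ and $m$ and may change between occurrences. For fixed $d$, every $C$ and $1/c$ below is bounded by a polynomial in $m$.

We identify a sequence with the matrix whose $t$-th row is its $t$-th element, for $1\le t\le T$. Let $Z$ be the $T\times T$ downward shift, so that $\nabla=I-Z$. The targets, the regressors and the errors of (1) are

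$$Y=\nabla^dX,\qquad \mathcal X=[ZX,\dots,Z^mX],\qquad R(\Gamma)=Y-\mathcal X\Gamma^\top .$$

We measure the complexity of a matrix by $\Phi(A)=\log\det(I+AA^\top)$. For real $\ell\ge2$, define

$$F_\ell=(\ell\nabla+Z)^{-1},\qquad H_\ell=I-ZF_\ell=\ell\nabla F_\ell .$$

Thus $F_\ell$ is exponential smoothing with memory $\ell$, and $H_\ell$ subtracts the smoothed past. For a matrix $A$ with rows $A_1,\dots,A_T$, put $\hat A(\omega)=\sum_tA_te^{\mathrm it\omega}$. Its low-frequency energy is

$$|A|_\ell^2=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\|\hat A(\omega)\|^2}{1+\ell|\omega|}\,d\omega .$$

This norm satisfies $|A|_\ell\le\|A\|_F$ and $|AG|_\ell\le|A|_\ell\|G\|$. The first lemma shows that low-frequency energy can be removed cheaply.

**Lemma 1.** *Let $\ell\ge2$, and let $A,B$ be matrices of equal size with $T$ rows.*

*(i) $\|H_\ell A\|_F^2\le(1+2/\ell)\|A\|_F^2-\|F_\ell A\|_F^2$.*

*(ii) $\|F_\ell A\|_F\le C|A|_\ell$, and $|\langle A,Z^jF_\ell B\rangle_F|\le C|A|_\ell|B|_\ell$ for all $j\ge0$.*

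*(iii) For some integer $1\le a\le\log_2\ell$,*

$$\|H_{2^a}A\|_F^2\le\Big(1+\frac{C\log(e\ell)}{\ell}\Big)\|A\|_F^2-c|A|_\ell^2 .$$

The second lemma shows that an arbitrarily small multiple of the same energy covers the cost of learning.

**Lemma 2.** *Let $W_d(T)\le1$ and $0<\eta\le1$. Let $1\le k\le T/2$ be an integer, and put $\ell=T/k$. Suppose that $\sum_{j\le k}\sigma_j(\Gamma)^2\le\eta^2k\ell^{-2d}$. Write $R=R(\Gamma)$ and*

$$\Omega=k\log(e\ell)+\eta|R|_\ell^2 .$$

*Then there is a comparator $\Gamma'$, with errors $R'=R(\Gamma')$, such that each of*

$$\|R'-R\|_F^2,\qquad \|R'\|_F^2-\|R\|_F^2,\qquad \frac{\ell^{2d}}{\eta}\|\Gamma'\|_F^2,\qquad \Phi\big(\sqrt\eta\,\ell^{-d}\mathcal X\big)$$

*is at most $C\Omega$. The constant does not depend on $\eta$.*

Both lemmas are proved in Appendix A.

## 4. Algorithms and Analysis

### 4.1. Filtered Least Squares

There is one base learner for each index $\iota=(d,m,a,b)$ of positive integers. It runs ridge regression on the filtered series $\check X=H_{2^a}X$, using a radius $\rho_t$ supplied by the master.

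**Algorithm 1** Base learner $(d,m,a,b)$ in round $t$.

1. For $s<t$, compute $\check X_s=X_s-M_{s-1}$ and $M_s=M_{s-1}+2^{-a}\check X_s$. Both vanish for $s\le0$.
2. Write $\check x_s=(\check X_{s-1};\dots;\check X_{s-m})$ and $\check y_s=\nabla^d\check X_s$.
3. Let $\hat\Gamma$ minimize $2^b\rho_t^2\|\Gamma\|_F^2+\sum_{s<t}\|\check y_s-\Gamma\check x_s\|^2$.
4. Return $(X_t-\check y_t)+\hat\Gamma\check x_t$.

The matrix $\nabla^dH_{2^a}$ is lower triangular with unit diagonal, so $X_t-\check y_t$ depends only on the past.

### 4.2. Online Model Selection

The master clips all predictions to a ball around a hint and averages them. It chooses the order of differencing for the hint from the data. Write $|\iota|=d+m+a+b$, so that $\sum_\iota2^{-|\iota|}=1$.

**Algorithm 2** Master in round $t$.

1. Let $d_t$ be the least $i\ge0$ such that $W_{i+1}(t-1)\ge W_i(t-1)/2$ or $2^i\ge t$.
2. Set $h_t=\sum_{i<d_t}\nabla^iX_{t-1}$ and $\rho_t=\max_{s<t}\|X_s-h_s\|$, with $\rho_1=0$. Let $\mathcal B_t$ be the closed ball with center $h_t$ and radius $\rho_t$.
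3. If $|\iota|\le t$ and $\rho_t>0$, let $p_{\iota,t}$ be the projection of the output of learner $\iota$ onto $\mathcal B_t$. Otherwise, let $p_{\iota,t}=h_t$.
4. Predict the average of the $p_{\iota,t}$ with weights proportional to $2^{-|\iota|}\exp\big(-\sum_{s<t}z_{\iota,s}/(8\rho_t^2)\big)$. If $\rho_t=0$, predict $h_t$.
5. Observe $X_t$, let $\bar X_t$ be its projection onto $\mathcal B_t$, and set $z_{\iota,t}=\|\bar X_t-p_{\iota,t}\|^2$.

All learners with $|\iota|>t$ have identical predictions and losses, so they can be treated as one. The regressions can be solved in kernel form. The number of operations in round $t$ is therefore polynomial in $t$ and linear in $n$.

### 4.3. Regret Bounds

The following bounds hold for Algorithm 2 simultaneously for all sequences, all $T,d,m\ge1$ and all $\Gamma$. They are proved in Appendix B.

**Theorem 1.** *If $\Gamma$ has rank at most $r$, where $r\ge1$, then*

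$$\mathrm{Reg}_T(\Gamma)\le CW_d(T)^2\min\Big\{\big(\|\Gamma\|_FT^d\big)^{\frac2{2d+1}}+r\log(eT),\ \ \|\Gamma\|_F^2+n\log(eT)\Big\}.$$

The main theorem involves neither the rank nor the dimension.

**Theorem 2.** *For every $\Gamma$,*

$$\mathrm{Reg}_T(\Gamma)\le CW_d(T)^2\,k_T(\Gamma)\log\frac{eT}{k_T(\Gamma)} .$$

The theorem also holds in any Hilbert space. The algorithm uses only inner products, and compressing each $\Gamma_j$ to the span of the data increases neither the loss nor the singular values.

We can now treat the cointegrated model with an MA part.

**Corollary 1.** *Suppose that $\|\epsilon_t\|\le\bar\epsilon$ for $t\ge1-q$ and that, for $1\le t\le T$,*

$$\nabla^dX_t=\sum_{i=0}^{d-1}\Pi_i\nabla^iX_{t-1}+\sum_{i=1}^p\alpha_i\nabla^dX_{t-i}+\sum_{i=1}^q\beta_i\epsilon_{t-i}+\epsilon_t .$$

*Let all coefficient matrices have Frobenius norm at most $\kappa$. Let $(I+\sum_i\beta_iz^i)^{-1}=\sum_j\psi_jz^j$ with $\|\psi_j\|\le\kappa\vartheta^j$ and $0<\vartheta<1$. Then*

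$$\sum_{t=1}^T\big(\|X_t-\tilde X_t\|^2-\|\epsilon_t\|^2\big)\le K\big(W_d(T)^2+\bar\epsilon^2\big)\,\tau\log^K(eT),$$

*where $K$ depends only on $p,d,q,\kappa,\vartheta$.*

Such $\kappa$ and $\vartheta$ exist whenever $\det(I+\sum_i\beta_iz^i)$ has no zero in the closed unit disc. The condition $\sum_i\|\beta_i\|<1$ of [3] is not needed.

**Proof.** Let $w_t$ be $\nabla^dX_t$ minus the first two sums of the model. It vanishes for $t\le0$ and equals $\epsilon_t+\sum_i\beta_i\epsilon_{t-i}$ for $t\ge1$. With $J=\lceil\log T/\log(1/\vartheta)\rceil$, inverting the MA polynomial gives

$$\Big\|\sum_{j=0}^J\psi_jw_{t-j}-\epsilon_t\Big\|\le K\bar\epsilon\,(\vartheta^t+1/T).$$

Since $\psi_0=I$, the sum over $j$ is the error of a comparator (1) with $m=J+p+d$. Its loss is at most $\sum_t\|\epsilon_t\|^2+K\bar\epsilon^2$. For $j\ge1$, the recursion $\psi_j=-\sum_i\beta_i\psi_{j-i}$ gives $\|\psi_j\|_F\le K\vartheta^j$. Hence $\|\Gamma\|_F\le K$ and $k_T(\Gamma)\le K\tau$. Now apply Theorem 2, whose constant is polynomial in $m$. □

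## 5. Lower Bounds and Minimax Rates

For a class $\mathcal G$ of comparators with fixed $d$ and $m$, let $\mathcal V_T(\mathcal G)$ be the infimum over all strategies of the largest regret over $\Gamma\in\mathcal G$ and sequences with $W_d(T)\le1$. The strategies may know $T$ and $\mathcal G$. Define

$$\mathcal G(\sigma)=\{\Gamma:\sigma_j(\Gamma)\le\sigma_j\text{ for all }j\},\qquad \mathcal F_r=\{\Gamma:\|\Gamma\|_F\le1,\ \operatorname{rank}\Gamma\le r\}.$$

The next theorem is proved in Appendix C.

**Theorem 3.**

*(i) If $n\ge2k_T(\sigma)$, then $\mathcal V_T(\mathcal G(\sigma))\ge c\,(k_T(\sigma)-1)$.*

*(ii) If $3\le r\le n$ and $T\ge T_0(d)$, then $\mathcal V_T(\mathcal F_r)\ge c\min\{r,\tau\}\log T$.*

*(iii) Let $d=1$, $T\ge8$ and $n\ge T^{2/3}+1$. For every strategy, there is a process $\nabla X_t=\Gamma X_{t-1}+\epsilon_t$ with $\mathbb E\,\mathrm{Reg}_T(\Gamma)\ge cT^{2/3}$. It has cointegration rank one, $\|\Gamma\|_F^2\le2$, $W_1(T)\le3$ and bounded martingale-difference noise.*

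**Corollary 2.** *Let $T\ge T_0(d)$. The following bounds hold, and Algorithm 2 attains every upper bound.*

*(a) For $n\ge3$, $\mathcal V_T(\mathcal F_n)=\Theta(\min\{n,\tau\}\log T)$.*

*(b) For $n\ge2\lceil\tau\rceil$ and $1\le r\le n$, $\mathcal V_T(\mathcal F_r)=\Theta(\tau+\min\{r,\tau\}\log T)$.*

*(c) For $k=k_T(\sigma)$ and $n\ge2k$, $c(k-1)\le\mathcal V_T(\mathcal G(\sigma))\le Ck\log(eT/k)$.*

*(d) $\sup_n\mathcal V_T(\mathcal G(\sigma))=o(T)$ if and only if $\sigma_j\to0$.*

**Proof.** Parts (a)–(c) combine Theorems 1–3. The term $\tau$ in the lower bound of (b) comes from $\sigma=(1,0,\dots)$. By (2), $k_T(\sigma)=o(T)$ if and only if $\sigma_j\to0$, so (d) follows from (c). □

By (a), the logarithm in Theorem 2 cannot be removed. By (b) with $r=1$, it cannot be added to the lower bound in (c). Part (b) also shows that, in high dimension, a rank constraint saves at most a logarithmic factor.

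## 6. Conclusions

Cointegrated ARIMA models can be learned online without hyperparameters and without dependence on the dimension. The optimal exponent for bounded Frobenius norm is $2d/(2d+1)$. For general coefficients, the critical dimension (2) determines the regret.

Several questions remain. For general singular values our bounds differ by one logarithm, and Corollary 1 loses further logarithms. We treat only the squared error, which is essential for Lemma 1. Finally, we do not know whether the optimal rate can be reached at the cost of a first-order method.

## Appendix A

This appendix proves Lemmas 1 and 2.

**Proof of Lemma 1.** The matrices $F_\ell$ and $H_\ell$ act as causal filters followed by restriction to $t\le T$. Their frequency responses $f_\ell$ and $h_\ell$ satisfy

$$|f_\ell|^2=\frac1{1+\ell(\ell-1)|1-e^{\mathrm i\omega}|^2},\qquad |h_\ell|^2=\frac{\ell}{\ell-1}\big(1-|f_\ell|^2\big)\le1+\frac2\ell-|f_\ell|^2 .$$

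In particular, $(1+\ell^2\omega^2)^{-1}\le|f_\ell|^2\le C(1+\ell|\omega|)^{-2}$. Restriction can only decrease a norm, and it does not change an inner product with $A$. Parseval's identity and the Cauchy–Schwarz inequality therefore give (i) and (ii).

For (iii), give each integer $1\le a\le\log_2\ell$ the weight $u_a=2^a/S$, where $S\in[\ell/2,2\ell]$ makes the weights sum to one. Then $\sum_au_a2^{1-a}\le C\log(e\ell)/\ell$. For each $\omega$, some $2^a$ in this range is within a constant factor of $\ell/(1+\ell|\omega|)$. For this $a$, we have $u_a|f_{2^a}(\omega)|^2\ge c/(1+\ell|\omega|)$. Hence

$$\sum_au_a|h_{2^a}(\omega)|^2\le1+\frac{C\log(e\ell)}\ell-\frac c{1+\ell|\omega|}.$$

Integrate against $\|\hat A(\omega)\|^2$ and choose the best $a$. □

The function $\Phi$ does not increase when its argument is multiplied on either side by a contraction. We also need the following properties.

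**Lemma A1.**

*(a) $\Phi([A,B])\le\Phi(A)+\Phi(B)$ and $\Phi(A+B)\le\Phi(\sqrt2A)+\Phi(\sqrt2B)$. For an orthogonal projection $P$ and $P^\perp=I-P$, $\Phi(A)\le\Phi(AP)+\Phi(AP^\perp)$.*

*(b) $\Phi(sA)\le s^2\Phi(A)$ for $s\ge1$. For any positive real $r\ge\operatorname{rank}A$, $\Phi(A)\le r\log(1+\|A\|_F^2/r)\le\|A\|_F^2$.*

*(c) $\Phi(A_1\cdots A_p)\le\sum_j\log\big(1+\sigma_j(A_1)^2\cdots\sigma_j(A_p)^2\big)$.*

*(d) Let $\ell\ge2$, $k=T/\ell$ and $E=(\ell\nabla)^{-1}$. Then $\sigma_j(E)\le2k/j$, and for $1\le p\le d$,*

$$\Phi(E^pA)\le Ck+C\min\{\Phi(A),\|F_\ell A\|_F^2\}.$$

**Proof.** The first claim of (a) is Fischer's determinant inequality. The others follow from it, since $(A+B)(A+B)^\top\preceq2AA^\top+2BB^\top$ and $\Phi(A)=\Phi([AP,AP^\perp])$. Part (b) follows from concavity of the logarithm.

Horn's inequality states that $\prod_{j\le i}\sigma_j(AB)\le\prod_{j\le i}\sigma_j(A)\sigma_j(B)$ for all $i$ [20, Section 3.3]. Iterating it gives (c) by weak majorization, because $x\mapsto\log(1+e^{2x})$ is convex and increasing.

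The $j$-th smallest singular value of $\nabla$ is $2\sin\frac{(2j-1)\pi}{4T+2}\ge\frac j{2T}$, which bounds $\sigma_j(E)$. We also have $E^pA=E^{p-1}(I+EZ)F_\ell A$. The $j$-th singular values of $E$ and $I+EZ$ are at most $3\max\{1,k/j\}$. By (c), both for $B=A$ and for $B=F_\ell A$,

$$\Phi(E^pA)\le2p\sum_{j\le k}\log(k/j)+\Phi(3^pB)\le2pk+9^p\Phi(B).\qquad\square$$

**Proof of Lemma 2.** Put $L=\log(e\ell)$, $E=(\ell\nabla)^{-1}$ and $U_i=E^iY$ for $0\le i\le d$. Then $\nabla^iX=\ell^{d-i}U_{d-i}$. Let $U=[U_1,\dots,U_d]$. The hypothesis implies

$$\sigma_j(\Gamma)\le\eta\,\ell^{-d}\max\{1,k/j\}^{1/2}.\tag{A1}$$

*Step 1: a fixed-point equation for $U$.* Let $P_0$ project onto the left singular vectors of $\Gamma$ with singular value above $\ell^{-1/2}$. By (A1), these are among the first $k$. The hypothesis then gives $\operatorname{rank}P_0\le k\ell^{1-2d}\le k/\ell$. Put $\Gamma^\flat=P_0^\perp\Gamma$, so that $\|\Gamma^\flat\|\le\ell^{-1/2}$.

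Expanding $z^j$ around $z=1$ gives

$$Z^j=\sum_{i<d}(-1)^i\binom ji\nabla^i+q_j(Z)\nabla^d,\qquad q_j(z)=(-1)^d\sum_{s=0}^{j-d}\binom{j-1-s}{d-1}z^s,$$

with $\|q_j(Z)\|\le m^d$ for $j\le m$. Hence $\mathcal X=UA+Q$, where $\|A\|\le C\ell^d$ and $Q=[q_1(Z)Y,\dots,q_m(Z)Y]$ satisfies $\|Q\|_F^2\le CT$. Substituting into $Y=YP_0+(\mathcal X\Gamma^\top+R)P_0^\perp$ yields

$$Y=UA\Gamma^{\flat\top}+N,\qquad N=YP_0+RP_0^\perp+Q\Gamma^{\flat\top}.$$

Since $U=E[Y,U_1,\dots,U_{d-1}]$, we obtain

$$U=EUM+[EN,0,\dots,0],\tag{A2}$$

where $M$ is a block shift plus $[A\Gamma^{\flat\top},0,\dots,0]$. By (A1), $\sigma_j(M)\le C\max\{1,k/j\}^{1/2}$.

*Step 2: $U$ is nearly of low rank.* Let $\theta^2=\eta/L\le1$. Apply Lemma A1(a,b,d) to the three terms of $N$, using Lemma 1(ii) for the second. This gives

$$\Phi(\sqrt2\,\theta EN)\le C\Big(k+\frac k\ell\log(1+\ell^2)+\theta^2|R|_\ell^2+\frac T\ell\Big)\le\frac{C\Omega}L .$$

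Put $s_j=\sigma_j(\theta U)$ and $\mu_j=\sqrt2\,\sigma_j(E)\sigma_j(M)$, so that $\mu_j\le C\max\{k/j,(k/j)^{3/2}\}$. By (A2) and Lemma A1(a,c),

$$\sum_j\log\frac{1+s_j^2}{1+\mu_j^2s_j^2}\le\frac{C\Omega}L .$$

There is $k_1\le Ck$ such that $\mu_j^2\le1/2$ for $j>k_1$. For these $j$, the summand is at least $s_j^2/(2+2s_j^2)\ge\frac14\min\{1,s_j^2\}$. The other summands total at least $-\sum_{j\le k_1}\log\max\{1,\mu_j^2\}\ge-Ck$. As $k\le\Omega/L$, it follows that

$$\sum_j\min\{1,s_j^2\}\le C\Omega/L .$$

Split each right singular vector of $U$ with $s_j>1$ into its $d$ blocks. Let $\mathcal S_1\subseteq\mathbb R^n$ be the span of all these blocks, with projection $P_1$. Then

$$\dim\mathcal S_1\le C\Omega/L,\qquad \|U_iP_1^\perp\|_F^2\le\theta^{-2}\sum_{j:s_j\le1}s_j^2\le C\Omega/\eta\quad(1\le i\le d).\tag{A3}$$

*Step 3: enlarging the subspace.* Let $\mathcal S$ be spanned by $\mathcal S_1$, the spaces $\Gamma_j\mathcal S_1$, the first $k$ left singular vectors of $\Gamma$, and the blocks of its first $k$ right singular vectors. Let $P$ be its projection. Then $\dim\mathcal S\le C\Omega/L$, and

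$$\|\Gamma_jP^\perp\|\le\eta\ell^{-d},\qquad \|P^\perp\Gamma_j\|\le\eta\ell^{-d},\qquad P^\perp\Gamma_jP_1=0 .$$

Consequently,

$$(Y-R)P^\perp=\sum_jZ^j\ell^dU_dP_1^\perp(P^\perp\Gamma_j)^\top$$

has squared Frobenius norm at most $C\eta\Omega$. Together with $|R|_\ell^2\le\Omega/\eta$ and (A3), this shows that

$$|U_iP^\perp|_\ell^2\le C\Omega/\eta\qquad(0\le i\le d).\tag{A4}$$

*Step 4: the new comparator.* Take $\Gamma'_j=\Gamma_jP$. Then

$$R'-R=\sum_jZ^jU_dP^\perp G_j,\qquad G_j=\ell^d(\Gamma_jP^\perp)^\top,\qquad\|G_j\|\le\eta .$$

By (A3), $\|R'-R\|_F^2\le C\Omega$. Next, insert $U_d=F_\ell(U_{d-1}+ZU_d)$. Lemma 1(ii) and (A4) give

$$|\langle R,R'-R\rangle_F|\le C\eta\,|R|_\ell\sqrt{\Omega/\eta}\le C\Omega .$$

This proves the first two bounds.

The matrix $\Gamma'$ has rank at most $m\dim\mathcal S$, and its singular values are at most those of $\Gamma$. Thus $\|\Gamma'\|_F^2\le(k+m\dim\mathcal S)\eta^2\ell^{-2d}$, which proves the third bound.

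Finally, put $r=\max\{k,\dim\mathcal S\}\le C\Omega/L$. Lemma A1 and (A3) give

$$\Phi(\sqrt\eta\,\ell^{-d}\mathcal X)\le m\Phi(E^dYP)+m\eta\|U_dP^\perp\|_F^2\le Ck+Cr\log(1+T/r)+C\Omega\le C\Omega .\qquad\square$$

## Appendix B

We first analyze the hint and the master, and then prove Theorems 1 and 2.

**Lemma A2.** *For all $t$ and $d$, $\|X_t-h_t\|\le3\cdot2^{d^2}W_d(t)$.*

**Proof.** Write $D=d_t$ and $W_i=W_i(t-1)$. If the past is zero, then $h_t=0$ and $X_t=\nabla^dX_t$. We may therefore assume that all $W_i$ are positive. Note that $X_t-h_t=\nabla^DX_t$ and $\nabla^iX_t-\nabla^{i+1}X_t=\nabla^iX_{t-1}$.

If $d\le D$, then $W_{i+1}<W_i/2$ for $i<D$. Hence $\|\nabla^DX_t\|\le W_d(t)+\sum_{i=d}^{D-1}W_i\le3W_d(t)$.

For $d>D$, we use the discrete Landau inequality. For any sequence $f$ and integer $j\ge1$, the vector $j\nabla f_s-(f_s-f_{s-j})$ is a sum of $j(j-1)/2$ second differences at times at most $s$. Thus $W_{i+1}\le2W_i/j+(j-1)W_{i+2}/2$. Choosing $j=\lceil2\sqrt{W_i/W_{i+2}}\rceil$ gives $W_{i+1}^2\le4W_iW_{i+2}$. The ratio $W_i/W_{i+1}$ therefore grows by a factor of at most 4 when $i$ increases by one.

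By the definition of $D$, either $W_D/W_{D+1}\le2$ or $W_D/W_{D+1}\le t\le2^D$. So $W_i/W_{i+1}\le2^{2i+1}$ for $i\ge D$, and $W_i\le2^{d^2-i^2}W_d$ for $D\le i<d$. The claim follows from $\|\nabla^DX_t\|\le W_d(t)+\sum_{i=D}^{d-1}W_i$. □

The algorithm commutes with scaling, so we assume $W_d(T)=1$ from now on. Let $\Lambda=\sum_{t\le T}\|X_t-\tilde X_t\|^2$ be its loss.

**Lemma A3.** *We have $\Lambda\le CT$. Moreover, for all integers $a,b\ge1$ and all $\Gamma$,*

$$\Lambda\le\|H_{2^a}R(\Gamma)\|_F^2+C\big(2^b\|\Gamma\|_F^2+\Phi(2^{-b/2}\mathcal X)+a+b\big).$$

**Proof.** Put $\rho=3\cdot2^{d^2}$, so that $\rho_{T+1}\le\rho$. Since $\tilde X_t\in\mathcal B_t$, we have $\Lambda\le4\rho^2T$. Also, $\|X_t-\bar X_t\|=\rho_{t+1}-\rho_t$ and $\|\bar X_t-\tilde X_t\|\le2\rho_t$, so

$$\|X_t-\tilde X_t\|^2\le\|\bar X_t-\tilde X_t\|^2+2(\rho_{t+1}^2-\rho_t^2).$$

All clipped losses vanish while $\rho_t=0$. Afterwards, put $\nu_t=1/(8\rho_t^2)$ and

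$$\Psi_t(\nu)=-\nu^{-1}\log\sum_\iota2^{-|\iota|}\exp\Big(-\nu\sum_{s\le t}z_{\iota,s}\Big).$$

The function $p\mapsto\exp(-\nu_t\|\bar X_t-p\|^2)$ is concave on $\mathcal B_t$, so $\|\bar X_t-\tilde X_t\|^2\le\Psi_t(\nu_t)-\Psi_{t-1}(\nu_t)$. The function $\Psi_t$ and the sequence $\nu_t$ are nonincreasing, so these bounds telescope. For $\iota=(d,m,a,b)$, we get

$$\Lambda\le\sum_tz_{\iota,t}+8\rho^2|\iota|+2\rho^2 .$$

The rounds in which learner $\iota$ is inactive contribute at most $\rho^2|\iota|$ to the sum. For the remaining rounds, which form a final interval, let $\lambda_t=2^b\rho_t^2$ and define

$$J_t(\lambda)=\min_G\Big\{\lambda\|G\|_F^2+\sum_{s\le t}\|\check y_s-G\check x_s\|^2\Big\},\qquad g_t(\lambda)=1+\check x_t^\top\Big(\lambda I+\sum_{s<t}\check x_s\check x_s^\top\Big)^{-1}\check x_t .$$

Let $e_t$ be the error of the learner before clipping. Completing the square gives $J_t(\lambda_t)-J_{t-1}(\lambda_t)=\|e_t\|^2/g_t(\lambda_t)$. Projection is nonexpansive, so $z_{\iota,t}\le\min\{\|e_t\|^2,4\rho_t^2\}$. Average these two bounds with weights $1/g_t$ and $1-1/g_t\le\log g_t$ to obtain

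$$z_{\iota,t}\le J_t(\lambda_t)-J_{t-1}(\lambda_t)+4\rho_t^2\log g_t(\lambda_t).$$

The functions $J_t(\lambda)$ and $\lambda(g_t(\lambda)-1)$ are nondecreasing. So is $\lambda\log g_t(\lambda)$, because $\lambda\log(1+u/\lambda)$ is nondecreasing in both $\lambda$ and $u$. With $\lambda=2^b\rho^2$, the active rounds therefore contribute at most

$$J_T(\lambda)+4\rho^2\sum_{t\le T}\log g_t(\lambda).$$

The matrix $H_{2^a}$ commutes with $Z$, so $J_T(\lambda)\le\lambda\|\Gamma\|_F^2+\|H_{2^a}R(\Gamma)\|_F^2$. By the matrix determinant lemma, $\sum_t\log g_t(\lambda)=\Phi(\lambda^{-1/2}H_{2^a}\mathcal X)$. This is at most $\Phi(2^{-b/2}\mathcal X)$, since $\|H_{2^a}\|\le\sqrt2\le\rho$. □

In the next two proofs, write $R=R(\Gamma)$. We may assume $\|R\|_F^2\le CT$, since otherwise the regret is negative.

**Proof of Theorem 1.** Let $\ell=2^a$, $E=(\ell\nabla)^{-1}$, $0<\eta\le1$ and $b=\lceil\log_2(\ell^{2d}/\eta)\rceil$. Let $P$ project onto the column space of $\Gamma$, so that $YP^\perp=RP^\perp$. By Lemma A1,

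$$\Phi(2^{-b/2}\mathcal X)\le m\Phi(E^dYP)+m\Phi(\sqrt\eta\,E^dR)\le C\big(T/\ell+r\log(eT)+\eta\|F_\ell R\|_F^2\big).$$

Insert this and Lemma 1(i) into Lemma A3. Fix $\eta$ so small that the coefficient of $\|F_\ell R\|_F^2$ is nonpositive. Then

$$\mathrm{Reg}_T(\Gamma)\le C\big(T/\ell+\ell^{2d}\|\Gamma\|_F^2+r\log(eT)+\log\ell\big).$$

Put $\ell_*=(T/\|\Gamma\|_F^2)^{1/(2d+1)}$. If $\ell_*<2$, the first bound follows from $\Lambda\le CT$. Otherwise, take for $\ell$ the largest power of two not exceeding $\min\{\ell_*,2T\}$.

For the second bound, take $b=1$ and $a=\lceil\log_2(2T)\rceil$ in Lemma A3. Lemma 1(i) gives $\|H_{2^a}R\|_F^2\le\|R\|_F^2+C$. Since $\|X_t\|\le T^d$, Lemma A1(b) gives $\Phi(\mathcal X)\le Cn\log(eT)$. □

**Proof of Theorem 2.** Let $\eta\in(0,1]$ be a constant to be chosen. Put $k=\lceil k_T(\Gamma)/\eta\rceil$ and $\ell=T/k$. If $k>T/2$, the claim follows from $\Lambda\le CT$. Otherwise, (2) gives

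$$\frac1k\sum_{j\le k}\sigma_j(\Gamma)^2\le\Big(\frac{k_T(\Gamma)}T\Big)^{2d}\le\eta^2\ell^{-2d}.$$

Lemma 2 thus provides $\Gamma'$ and $R'$. Choose $a$ by applying Lemma 1(iii) to $R'$, and let $b=\lceil\log_2(\ell^{2d}/\eta)\rceil$. Lemma A3 for $\Gamma'$ yields

$$\Lambda\le\Big(1+\frac{C\log(e\ell)}\ell\Big)\big(\|R\|_F^2+C\Omega\big)-c|R'|_\ell^2+C\Omega+C\log(1/\eta).$$

We have $\|R\|_F^2/\ell\le Ck$, $\log(e\ell)\le\ell$ and $|R'|_\ell^2\ge\frac12|R|_\ell^2-C\Omega$. Hence

$$\mathrm{Reg}_T(\Gamma)\le Ck\log(e\ell)+C\log(1/\eta)+(C\eta-c/2)\,|R|_\ell^2,$$

where $C$ and $c$ do not depend on $\eta$. Taking $\eta=\min\{1,c/(2C)\}$ completes the proof. □

## Appendix C

We prove Theorem 3. Each construction is a random sequence chosen independently of the player, so it suffices to bound the expected regret. The comparators use only $\Gamma_1$, and the constants depend only on $d$.

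**Proof of Theorem 3(i).** Let $k=k_T(\sigma)-1$, which we may assume is positive. Put $\ell=\lceil T/k\rceil\ge2$ and $K=\lfloor T/\ell\rfloor\in[k/4,k]$. Divide the first $K\ell$ rounds into $K$ blocks of length $\ell$. Since (2) fails at $k$,

$$\sum_{i\le k}\lfloor4\ell^{2d}\sigma_i^2\rfloor\ge4k-k\ge K .$$

We can therefore assign to each block $j$ an index $i(j)\le k$, using each $i$ at most $4\ell^{2d}\sigma_i^2$ times.

Take orthonormal vectors $u_1,\dots,u_k,v_1,\dots,v_K$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes outside $[0,1]$ and equals one on $[1/4,3/4]$. For a small constant $\delta>0$, let

$$\langle X_t,v_j\rangle=\delta\,\ell^{d-1/2}\chi(t/\ell-j+1).$$

The remaining part of $\nabla^dX_t$ is $\xi_tu_{i(j)}$ during block $j$ and zero after the last block, where the $\xi_t$ are independent and uniform on $\{\pm1/2\}$. Each $\langle\nabla^dX_t,v_j\rangle$ has absolute value at most $C\delta\ell^{-1/2}$ and is nonzero in at most $\ell+d$ rounds. At most $d+1$ of them are nonzero in any round. Hence $W_d(T)\le1$ for small $\delta$. The player's expected loss is at least $K\ell/4$.

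Consider $\Gamma_1=\frac12\ell^{-d}\sum_js_ju_{i(j)}v_j^\top$ with signs $s_j$. By the choice of $i(j)$, it belongs to $\mathcal G(\sigma)$. In block $j$, it predicts the vector $\xi$ of the values $\xi_t$ by $s_j\phi$, where

$$\phi=\frac\delta{2\sqrt\ell}\big(\chi(s/\ell)\big)_{0\le s<\ell},\qquad \frac{\delta^2}{12}\le\|\phi\|^2\le\frac{\delta^2}4 .$$

Choose $s_j$ in hindsight as the sign of $\langle\xi,\phi\rangle$. Khintchine's inequality gives $2\,\mathbb E|\langle\xi,\phi\rangle|\ge\|\phi\|/\sqrt2\ge\delta/5$. Including the directions $v_j$, the comparator's expected loss is at most $K(\ell/4-\delta/5+C\delta^2)$. A small $\delta$ proves the claim. □

**Remark A1.** In this construction, take $\ell=\lceil T^{1/(2d+2)}\rceil$, $K=\lfloor T/\ell\rfloor$ and $i(j)=1$. Multiply the bumps by $\sqrt\ell$ and divide $\Gamma_1$ by $\sqrt\ell$. We still have $W_d(T)\le1$, the vector $\phi$ is unchanged, and $\|\Gamma_1\|_F\le1$. If only the coordinate $u_1$ is scored, the regret is thus $\Omega(T^{(2d+1)/(2d+2)})$. This is why a general bound for regression on the levels cannot yield Theorem 2.

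**Proof of Theorem 3(ii).** For a small constant $c_0\in(0,1]$, let

$$k=\min\{\lfloor(r-1)/2\rfloor,\lfloor c_0\tau\rfloor\},\qquad \ell=T/k,\qquad \gamma=\frac1{8d+4},\qquad s=T^{\gamma-1/2}.$$

Then $\ell\ge T^{4\gamma}$, $ks^2\le T^{-2\gamma}$ and $k\ell^{-2d}\le c_0$. Put $N=\lfloor T/2\rfloor$ and $\omega_j=2\pi j/N$, so that $\omega_j\le C/\ell$ for $j\le k$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$.

We identify the first $2k$ coordinates with $\mathbb C^k$ and let them follow the deterministic path

$$P_t=2s\sqrt k\,\chi(4t/\ell)\,\big(e^{\mathrm i\omega_jt}\big)_{j\le k}.$$

Let $\Pi$ multiply the $j$-th entry by $(1-e^{-\mathrm i\omega_j})^de^{\mathrm i\omega_j}$. For small $c_0$, $\|\Pi\|_F^2\le Ck\ell^{-2d}\le1/2$. Both $\|\nabla^dP_t\|^2$ and $\|\Pi P_{t-1}\|^2$ are at most $Ck^2s^2\ell^{-2d}\le CT^{-2\gamma}$, and the two vectors agree for $t\ge\ell/4+d$. The total loss of $\Pi$ on these coordinates is therefore at most

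$$C\ell k^2s^2\ell^{-2d}=CkT^{2\gamma}\ell^{-2d}\le Ck .$$

For $w\in[-s,s]^k$, put

$$\mu_t=\chi\big(4(t-1)/\ell\big)\sum_jw_j\cos\big(\omega_j(t-1)\big).$$

By Hoeffding's inequality, the set where $\max_{t\le T}|\mu_t|>1/4$ fills at most a fraction $2T\exp(-T^{2\gamma}/32)$ of the cube. This is at most $1/2$ for large $T$. Draw $w$ uniformly from the rest of the cube. Given $w$, let the $d$-th differences of coordinate $2k+1$ be independent variables $\xi_t\in\{\pm1/2\}$ with means $\mu_t$. All further coordinates are zero. Then $W_d(T)\le1$ for large $T$.

The mean $\mu_t$ is a linear functional of $P_{t-1}$ of norm at most $1/2$. Together with $\Pi$, it defines a comparator in $\mathcal F_r$. With $\bar\mu_t=\mathbb E[\mu_t\mid\xi_1,\dots,\xi_{t-1}]$, the expected regret is at least

$$\sum_t\mathbb E(\mu_t-\bar\mu_t)^2-Ck .$$

The relative entropy between the laws on $\{\pm1/2\}$ with means $\mu_t$ and $\bar\mu_t$ is at most $\frac{16}3(\mu_t-\bar\mu_t)^2$. By the chain rule, the sum is at least $\frac3{16}I(w;\xi)$, where $I$ denotes mutual information.

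In the last $N$ rounds, $\chi=1$ and the cosines are orthogonal. So $\frac2N\sum_{t>T-N}\xi_t\cos(\omega_j(t-1))$ estimates $w_j$ with mean squared error at most $1/(2N)$. The Gaussian law maximizes entropy for a given second moment, whence

$$I(w;\xi)\ge k\log(2s)-\log2-\frac k2\log\frac{\pi e}N\ge\gamma k\log T-Ck .$$

For large $T$, the expected regret is thus at least $ck\log T$. □

**Proof of Theorem 3(iii).** Let $\ell=\lceil T^{1/3}\rceil$ and $K=\lfloor T/\ell\rfloor\le\ell^2$. We use coordinates $0,\dots,K$. Coordinate $j\ge1$ takes independent uniform $\pm1$ steps during the $j$-th block of $\ell$ rounds and is otherwise constant. Let

$$X^0_t=\sum_{j=1}^Kw_jX^j_{t-1}+\zeta_t .$$

The variables $\zeta_t$ and $\ell w_j$ are independent of each other and of the walks. They have density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information for location is $\pi^2$. Given $w$, this is a model of the stated form with $\Gamma=v_0(w-v_0)^\top$, where $v_0$ is the zeroth unit vector. We have $\|\Gamma\|_F^2\le2$ and $W_1(T)\le3$. The expected regret is the total mean squared distance of the predictions from the conditional means.

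We use the van Trees inequality [21]. For these densities, it bounds the Bayes mean squared error below by the reciprocal of the prior Fisher information plus the Fisher information of the sample.

Let $S_0=0,S_1,\dots,S_{\ell-1}$ be the values of $X^j_{t-1}$ during block $j$. Condition on all walks and on $w_i$ for $i\ne j$. The mean squared error in the round with regressor $S_s$ is then at least

$$\frac{S_s^2}{\pi^2\big(\ell^2+\sum_{u<s}S_u^2\big)} .$$

The block thus contributes at least $\pi^{-2}\,\mathbb E[Q/(1+Q)]$, where $Q=\ell^{-2}\sum_sS_s^2$. We have $1/4\le\mathbb EQ\le1/2$, and $\mathbb ES_s^4\le3s^2$ gives $\mathbb EQ^2\le3/4$. By Cauchy–Schwarz,

$$\mathbb E\frac Q{1+Q}\ge\frac{(\mathbb EQ)^2}{\mathbb E[Q+Q^2]}\ge\frac1{20}.$$

The expected regret, averaged over $w$, is at least $K/(20\pi^2)$. Some fixed $w$ attains this bound. □

## References

1. Engle, R.F.; Granger, C.W.J. Co-integration and error correction: Representation, estimation, and testing. *Econometrica* **1987**, *55*, 251–276.
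2. Johansen, S. *Likelihood-Based Inference in Cointegrated Vector Autoregressive Models*; Oxford University Press: Oxford, UK, 1995.
3. Shao, W.; Radke, L.F.; Sivrikaya, F.; Albayrak, S. Adaptive online learning for the autoregressive integrated moving average models. *Mathematics* **2021**, *9*, 1523.
4. Xie, C.; Bijral, A.; Ferres, J.L. NonSTOP: A nonstationary online prediction method for time series. *IEEE Signal Process. Lett.* **2018**, *25*, 1545–1549.
5. Pai, C.-F.; Zheng, Y. Online nonstochastic prediction: Logarithmic regret via predictive online least squares. *arXiv* **2026**, arXiv:2605.04364.
6. Anava, O.; Hazan, E.; Mannor, S.; Shamir, O. Online learning for time series prediction. In Proceedings of the Conference on Learning Theory, 2013; pp. 172–184.
7. Liu, C.; Hoi, S.C.; Zhao, P.; Sun, J. Online ARIMA algorithms for time series prediction. In Proceedings of the AAAI Conference on Artificial Intelligence, 2016; pp. 1867–1873.
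8. Ghai, U.; Lee, H.; Singh, K.; Zhang, C.; Zhang, Y. No-regret prediction in marginally stable systems. In Proceedings of the Conference on Learning Theory, 2020.
9. Vovk, V. Competitive on-line statistics. *Int. Stat. Rev.* **2001**, *69*, 213–248.
10. Azoury, K.S.; Warmuth, M.K. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Mach. Learn.* **2001**, *43*, 211–246.
11. Raman, V.; Subedi, U.; Tewari, A. Online infinite-dimensional regression: Learning linear operators. In Proceedings of the Conference on Algorithmic Learning Theory, 2024.
12. Onatski, A.; Wang, C. Alternative asymptotics for cointegration tests in large VARs. *Econometrica* **2018**, *86*, 1465–1478.
13. Beare, B.K.; Seo, J.; Seo, W.-K. Cointegrated linear processes in Hilbert space. *J. Time Ser. Anal.* **2017**, *38*, 1010–1027.
14. Kostakis, A.; Magdalinos, T.; Stamatogiannis, M.P. Robust econometric inference for stock return predictability. *Rev. Financ. Stud.* **2015**, *28*, 1506–1553.
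15. Clements, M.P.; Hendry, D.F. Intercept corrections and structural change. *J. Appl. Econom.* **1996**, *11*, 475–494.
16. Marsden, A.; Hazan, E. Universal sequence preconditioning. *arXiv* **2025**, arXiv:2502.06545.
17. Zhdanov, F.; Kalnishkan, Y. An identity for kernel ridge regression. *Theor. Comput. Sci.* **2013**, *473*, 157–178.
18. Gerchinovitz, S. Sparsity regret bounds for individual sequences in online linear regression. *J. Mach. Learn. Res.* **2013**, *14*, 729–769.
19. Mayo, J.J.; Hadiji, H.; van Erven, T. Scale-free unconstrained online learning for curved losses. In Proceedings of the Conference on Learning Theory, 2022.
20. Horn, R.A.; Johnson, C.R. *Topics in Matrix Analysis*; Cambridge University Press: Cambridge, UK, 1991.
21. Gill, R.D.; Levit, B.Y. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1995**, *1*, 59–79.
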